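# A Calibrated Computer Model Emulator at the Minimax Rate: Adaptive Empirical Bayes with Finitely Many Model Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions based on an expensive computer model rest on $n$ noisy physical observations and $s$ model runs. Kejzlar, Son, Bhattacharya and Maiti proved that an empirical Bayes version of the Kennedy–O'Hagan method estimates the physical process consistently as $n\to\infty$ with the runs held fixed. We determine the minimax rate of this problem jointly in $n$, $s$ and the size of the model discrepancy. With Matérn kernels, their maximum likelihood procedure attains this rate up to a constant factor, for every $s$. It needs no knowledge of the calibration parameter, the noise level or the size of the discrepancy, and only upper bounds on the smoothness of the model and the discrepancy. We also prove consistency for general kernels and arbitrary designs without a consistent noise estimate.

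## 1 Introduction

A scientist who predicts a physical process with an expensive computer model has two limited resources, experiments and model runs. Kennedy and O'Hagan (2001) combine them by placing Gaussian process (GP) priors on the computer model and on its discrepancy from reality. Kejzlar et al. (2020) avoid posterior sampling in this framework by plugging in estimates of all finite-dimensional parameters. Their main result (Theorem 3 there) is posterior consistency, uniformly over a compact set of hyperparameters. It treats the runs as constants, so it does not measure what the computer model contributes. They leave minimax contraction rates as future work, and they keep the kernel smoothness fixed.

Rates are known for separate parts of the problem. Tuo and Wu (2018) obtain prediction rates for the Kennedy–O'Hagan method with a prescribed smoothing parameter, and explicitly restrict their theory to cheap computer models; see also Tuo et al. (2020). Dai and Chien (2018) express the minimax risk through the norm of the discrepancy. Their computer model can be evaluated everywhere, and their tuning depends on that norm. Teckentrup (2020), Karvonen et al. (2020) and Wynne et al. (2021) study GP approximation of a single function with estimated hyperparameters. Sniekers and van der Vaart (2015) and Rousseau and Szabó (2017) prove that marginal likelihood adapts in problems with no computer model. Cai and Pu (2024) and Lin and Reimherr (2024) give two-sample rates for transfer learning, where the source is one function observed with noise and there is nothing to calibrate.

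These results do not combine into a rate for the calibrated emulator. First, the relevant slice of the computer model is unknown and may contain no runs. Second, the likelihood of the runs can dominate that of the observations, and both depend on the emulator's hyperparameters. Third, the optimal prior variances leave every compact subset of $(0,\infty)$. Our contributions are as follows.

a) We prove that the empirical Bayes posterior contracts at the rate
$$
r=\min\Big\{s^{-\frac{\alpha}{p+q}},\,n^{-\frac{\alpha}{2\alpha+p}}\Big\}+\rho^{\frac{p}{2\beta+p}}\,n^{-\frac{\beta}{2\beta+p}}+\sqrt{\frac{\log n}{n}},\tag{1}
$$
both at the observed inputs and over the whole input space. Here $p$ and $q$ count the inputs and the calibration parameters, $\alpha$ is the smoothness of the slices of the computer model, and $\beta$ and $\rho$ are the smoothness and size of the discrepancy. The kernel smoothness parameters may be estimated.

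b) We prove that no estimator, and no design of the runs made without seeing the observations, improves on (1) by more than a constant factor. In particular, the logarithm is necessary. To our knowledge, neither the joint minimax rate nor a procedure attaining it was previously known.

c) For general kernels and arbitrary designs, we remove the differentiability and noise consistency assumptions from the consistency theorem. We also prove its prior support condition for the usual kernels, where Kejzlar et al. give numerical evidence.

### 1.1 Outline of this paper

Sections 2 and 3 describe the model and the estimators. Section 4 states the results and the main lemmas, and Section 5 concludes. The proofs are in the appendices.

## 2 Bayesian model for inference with computer models

Let $\Omega=[0,1]^p$ and $\Theta=[0,1]^q$ with $p,q\ge1$, and put $d=p+q$. For designs $T=(t_1,\dots,t_n)$ in $\Omega$ and $X=(x_1,\dots,x_s)$ in $\Omega\times\Theta$, we observe
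$$
y_i=\zeta_0(t_i)+\sigma_0\epsilon_i,\qquad z_j=f(x_j),\qquad\text{where}\quad \zeta_0=f(\cdot,\theta_0)+\delta_0 .
$$
The $\epsilon_i$ are independent standard normal variables and $\sigma_0>0$. The computer model $f$ and the discrepancy $\delta_0$ are deterministic. We write $P_0$ for the law of $y$.

The Matérn correlation $k_\psi$ on $\mathbb R^m$ has parameter $\psi=(\lambda,\ell_1,\dots,\ell_m)$ and spectral density proportional to $(1+\sum_i\ell_i^2\omega_i^2)^{-\lambda-m/2}$. Fixing some coordinates gives a Matérn correlation with the same smoothness $\lambda$. Except in Section 4.2, $f$ and $\delta$ have independent priors $\mathcal{GP}(0,\eta_fk_{\psi_f})$ and $\mathcal{GP}(0,\eta_\delta k_{\psi_\delta})$, with hyperparameters $\phi=(\eta_f,\psi_f,\eta_\delta,\psi_\delta)$.

Put $\Sigma_\psi=k_\psi(X,X)$ and
$$
f_\psi(x)=k_\psi(x,X)\Sigma_\psi^{-1}z,\qquad c_\psi(x,x')=k_\psi(x,x')-k_\psi(x,X)\Sigma_\psi^{-1}k_\psi(X,x').
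$$
As Kejzlar et al. observe, conditioning on $z$ gives a regression problem in which $\zeta=f(\cdot,\theta)+\delta$ has a GP prior with mean and covariance
$$
m_\zeta(t)=f_{\psi_f}(t,\theta),\qquad k_\zeta(t,t')=\eta_f\,c_{\psi_f}((t,\theta),(t',\theta))+\eta_\delta\,k_{\psi_\delta}(t,t').\tag{2}
$$

## 3 Prediction and parameter estimation

For $\gamma=(\theta,\phi,\sigma)$, define
$$
K_\gamma=\sigma^{-2}k_\zeta(T,T),\quad S_\gamma=K_\gamma(I+K_\gamma)^{-1},\quad D_\gamma=\log\det(I+K_\gamma),\quad \mu_\gamma=(\zeta_0-m_\zeta)(T).
$$
The posterior $\Pi(\cdot\mid y,z,\gamma)$ of $\zeta$ is Gaussian. Its covariance matrix on $T$ is $\sigma^2S_\gamma$, and its mean is
$$
m_\zeta+\sigma^{-2}k_\zeta(\cdot,T)(I-S_\gamma)\big(y-m_\zeta(T)\big).\tag{3}
$$

### 3.1 Parameter estimation

We use the estimators of Kejzlar et al. The noise scale is estimated by first differences (Rice, 1984):
$$
\hat\sigma_n^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}(y_{i+1}-y_i)^2.
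$$
The remaining parameters maximize the joint likelihood of $(y,z)$. Up to terms free of $(\theta,\phi)$, minus twice the log-likelihood is $\mathcal L_y+\mathcal L_z$, where
$$
\begin{aligned}
\mathcal L_y(\gamma)&=\sigma^{-2}\big(y-m_\zeta(T)\big)^\top(I-S_\gamma)\big(y-m_\zeta(T)\big)+D_\gamma,\\
\mathcal L_z(\eta_f,\psi_f)&=\eta_f^{-1}z^\top\Sigma_{\psi_f}^{-1}z+s\log\eta_f+\log\det\Sigma_{\psi_f}.
\end{aligned}
$$
We optimize over $\theta\in\Theta$, over all variances $\eta_f>0$ and $\eta_\delta\ge0$, and over $\psi_f,\psi_\delta$ in compact sets $\Psi_f\subset(0,\infty)^{1+d}$ and $\Psi_\delta\subset(0,\infty)^{1+p}$.

If $z\neq0$, then $\mathcal L_z(\cdot,\psi)$ is minimized at $\eta(\psi)=z^\top\Sigma_\psi^{-1}z/s$. Hence $\mathcal L_z$ has a minimizer $(\eta_f^*,\psi_f^*)$, and we put $\Delta_\gamma=\mathcal L_z(\eta_f,\psi_f)-\min\mathcal L_z$. If $z=0$, we use the limiting convention $\eta_f=\eta_f^*=0$ and $\Delta_\gamma=0$, with $\psi_f^*$ arbitrary.

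Let $\hat\gamma=(\hat\theta,\hat\phi,\hat\sigma_n)$ be any measurable choice at which $\mathcal L_y+\Delta$ is within $1$ of its infimum over $(\theta,\phi)$. Let $\hat\zeta$ be the posterior mean (3) at $\hat\gamma$.

## 4 Theoretical analysis and posterior contraction

We write $Q_n$ for the empirical measure of $T$, $\|\cdot\|_n$ for the $L_2(Q_n)$ norm, $\|\cdot\|_2$ for the Lebesgue $L_2$ norm, and $|\cdot|$ for the Euclidean norm. The $j$th largest eigenvalue of a matrix is $\operatorname{eig}_j$.

Constants, including those implied by $\lesssim$, may depend on $p,q,\sigma_0,\Psi_f,\Psi_\delta$ and on the numbers $\alpha,\beta,R,c_0$ below. They do not depend on $n,s,\rho,f,\theta_0$ or $\delta_0$.

### 4.1 Posterior contraction

Assumptions (A1)–(A3) are listed in Section 4.1.1, and $r$ is defined in (1).

**Theorem 1.** *Under (A1)–(A3) there are constants $C,n_0$ such that for all $n\ge n_0$ and all $s\ge1$, with $P_0$-probability at least $1-n^{-2}$,*
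$$
\|\hat\zeta-\zeta_0\|_n+\|\hat\zeta-\zeta_0\|_2\le Cr
$$
*and*
$$
\Pi\big(\|\zeta-\zeta_0\|_n+\|\zeta-\zeta_0\|_2>Cr\ \big|\ y,z,\hat\gamma\big)\le e^{-nr^2}.
$$

Since $nr^2\ge\log n$, the Borel–Cantelli lemma gives almost sure contraction along every sequence $s=s_n$. The rate cannot be improved even in the weaker $L_1(Q_n)$ distance used by Kejzlar et al.

**Theorem 2.** *Let $T$ satisfy (A3). Let the $s$ runs be placed arbitrarily, possibly with each $x_j$ a function of $z_1,\dots,z_{j-1}$. Let $Q$ be $Q_n$ or Lebesgue measure on $\Omega$. There are constants $c,n_0>0$ such that for all $n\ge n_0$, $s\ge1$ and $\rho\in[0,R]$,*
$$
\inf_{\tilde\zeta}\ \sup_{(f,\theta_0,\delta_0)}P_0\Big(\int|\tilde\zeta-\zeta_0|\,dQ\ge cr\Big)\ge\frac12 .
$$
*The infimum is over all estimators based on $(y,z)$, and the supremum is over the class (A1).*

The proofs are in Appendices B and D.

#### 4.1.1 Assumptions for Theorem 1

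Fix $c_0\in(0,1)$. Call a design in $[0,1]^m$ *balanced at scale* $u\in(0,1]$ if, for some integer $v\ge c_0/u$, each cell of the partition into $v^m$ congruent cubes contains a fraction between $c_0v^{-m}$ and $c_0^{-1}v^{-m}$ of its points.

- **(A1)** $\theta_0\in\Theta$, and $\|f\|_{H^{\alpha+q/2}(\Omega\times\Theta)}\le R$ with $\alpha>p/2$ and $R>0$. Also $\|\delta_0\|_\beta\le\rho$ with $\rho\in[0,R]$. Here $\|\cdot\|_\beta$ is either the Sobolev norm of $H^\beta(\Omega)$ with $\beta>p/2$, or the Hölder norm of $C^\beta(\Omega)$ with $\beta>0$.
- **(A2)** Every $\psi_f\in\Psi_f$ has $\lambda_f\ge\alpha$. At least one $\psi_\delta^*\in\Psi_\delta$ has $\lambda_\delta^*+p/2>\max(\alpha,\beta)$.
- **(A3)** $T$ is balanced at scale $w=(\log n/n)^{1/p}$. The design $X$ is balanced at scale $h=s^{-1/d}$, and its points are at least $c_0h$ apart.

In (A1), the trace theorem gives $f(\cdot,\theta)\in H^\alpha(\Omega)$. The restriction $\alpha>p/2$ is exactly what makes a model run a bounded functional of $f$. Assumption (A2) asks only that the kernels be smooth enough.

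The condition on $X$ is the usual quasi-uniformity. The condition on $T$ holds for quasi-uniform designs. By Chernoff's bound, it also holds with probability at least $1-n^{-2}$, for small $c_0$, when the $t_i$ are sampled from a density bounded above and away from zero.

The proof rests on four lemmas, proved in Appendix C. The first replaces consistency of $\hat\sigma_n$, which can fail when consecutive inputs are far apart.

**Lemma 1.** *For any design in any order, with probability at least $1-n^{-3}$,*
$$\sigma_0-C\sqrt{\log n/n}\le\hat\sigma_n\le C,$$
*where $C$ depends only on $\sigma_0$ and an upper bound for $\|\zeta_0\|_\infty$.*

The second lemma controls the emulator on every slice. It adapts the argument of Narcowich et al. (2006) for functions rougher than the kernel. Karvonen et al. (2020) use that argument to bound $\eta(\psi)$.

**Lemma 2.** *Under (A1)–(A3), uniformly in $\psi=(\lambda,\ell)\in\Psi_f$ and $\theta\in\Theta$:*

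*(i) $\|(f-f_\psi)(\cdot,\theta)\|_2\lesssim h^\alpha$, $\ \|f_\psi(\cdot,\theta)\|_{H^\alpha}\lesssim1$, and $\|f-f_\psi\|_\infty\lesssim h^{\alpha-p/2}$;*

*(ii) $\eta(\psi)\lesssim h^{2\alpha-2\lambda}$, $\ \sup_xc_\psi(x,x)\lesssim h^{2\lambda}$, and $\|\Sigma_\psi^{-1}\|_{\rm op}\lesssim h^{-2\lambda}$.*

The third lemma is a version of classical eigenvalue bounds for splines (Utreras, 1988).

**Lemma 3.** *Let $T$ satisfy (A3), and let $\Gamma=k_\psi(T,T)$ for a Matérn correlation on $\Omega$ with $\psi$ in a compact set. There is $c>0$ such that, with $j_n=\lfloor cn/\log n\rfloor$,*
$$
\operatorname{eig}_j(\Gamma)\gtrsim nj^{-1-2\lambda/p}\quad(j\le2j_n),\qquad \log\det(I+\eta\Gamma)\lesssim(n\eta)^{p/(2\lambda+p)}\quad(\eta\ge0).
$$

**Lemma 4.** *Let $\mathcal S$ be a deterministic set of symmetric $n\times n$ matrices with $0\preceq S\preceq I$, and let $\mathcal V\subset\mathbb R^n$ be deterministic. Suppose that each is covered by $n^{C_0}$ sets of diameter $n^{-2}$, in operator and Euclidean norm respectively. For large $n$, with probability at least $1-n^{-3}$, we have $|\epsilon|^2\le2n$ and*
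$$
\epsilon^\top S\epsilon\le\operatorname{tr}S+C\Big(\sqrt{\operatorname{tr}(S^2)\log n}+\log n\Big),\qquad |\epsilon^\top\xi|\le C(|\xi|+1)\sqrt{\log n}
$$
*for all $S\in\mathcal S$ and $\xi\in\mathcal V$, where $C$ depends only on $C_0$.*

To prove Theorem 1, we compare $\hat\gamma$ with a point whose emulator parameters minimize $\mathcal L_z$. The likelihood of the runs then enters with a favorable sign, however large $s$ is. We split $\mathcal L_y$ into bias, variance and noise terms, in the manner of Sniekers and van der Vaart (2015). This controls $\operatorname{tr}(S_{\hat\gamma}^2)$, whereas the posterior spread depends on the larger quantity $\operatorname{tr}S_{\hat\gamma}$. For small $s$ we bridge this gap by noting that conditioning on the runs is a perturbation of rank at most $s$. For large $s$ we use the growth of $\mathcal L_z$ in $\eta_f$.

**Remark 1.** A bound uniform over a fixed compact set of positive variances cannot give (1) in general. If $\eta_\delta$ is bounded below, Lemma 3 gives $\operatorname{tr}S_\gamma\gtrsim n^{p/(2\lambda_\delta+p)}$. The posterior spread is then at least of order $n^{-\lambda_\delta/(2\lambda_\delta+p)}$, whatever $s$ and $\rho$ are.

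**Run budgets: a concrete example.** The runs can improve the order of the error only once $s$ exceeds $n^{d/(2\alpha+p)}$. Take $p=q=\alpha=\rho=1$ and $\beta=2$. The rate is $n^{-1/3}$ for $s\le n^{2/3}$, then $s^{-1/2}$ up to $s=n^{4/5}$, and $n^{-2/5}$ thereafter. Matérn kernels with $\lambda_f=\lambda_\delta=5/2$ attain it in all three regimes.

### 4.2 Posterior consistency for general kernels

We now return to the setting of Kejzlar et al. The runs are fixed and the two GP priors are arbitrary. We still write $m_\zeta,k_\zeta$ for the prior mean and covariance of $\zeta$ given $z$.

**Theorem 3.** *Let $t_1,t_2,\dots\in\Omega$ be arbitrary, let $\zeta_0$ be continuous, and let $(\theta,\phi)$ range over a compact Euclidean set $\Upsilon$. Suppose that $m_\zeta(t)$ and $k_\zeta(t,t')$ are continuous in $t,t'$, and Hölder continuous in $(\theta,\phi)$ uniformly in $t,t'$. Suppose also that*

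*(S) for each $(\theta,\phi)\in\Upsilon$, the function $\zeta_0-m_\zeta$ lies in the uniform closure of the reproducing kernel Hilbert space (RKHS) of $k_\zeta$.*

*Then for all $0<\sigma_-<\sigma_+$,*
$$
\sup_{\gamma\in\Upsilon\times[\sigma_-,\sigma_+]}\int\|\zeta-\zeta_0\|_n^2\,d\Pi(\zeta\mid y,z,\gamma)\longrightarrow0\quad\text{a.s. }P_0 .
$$
*Condition (S) holds for every emulator and every set of runs if each discrepancy kernel is stationary with a positive spectral density.*

The last statement covers squared exponential, Matérn and tensor-product Matérn kernels. Condition (S) also follows from the prior positivity assumption of Kejzlar et al., because the support of a centered GP is the closure of its RKHS (van der Vaart and van Zanten, 2008). By Lemma 1, we may plug in $\hat\sigma_n$ under any design.

Theorem 3 has one assumption that the earlier theorem does not state, namely Hölder dependence on $(\theta,\phi)$. We use it to control the supremum. It holds for the kernels considered there whenever the covariance matrix of the runs is nonsingular on $\Upsilon$.

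## 5 Conclusion

Prediction with an expensive, imperfect and uncalibrated computer model has the minimax rate (1). Maximizing the joint likelihood in the Kennedy–O'Hagan model attains this rate adaptively, for any relation between the numbers of runs and observations.

Theorem 1 requires Matérn kernels and quasi-uniform runs, and it does not cover the cross-validation estimator. Theorem 2 does not cover runs chosen after the physical observations have been seen. We make no claim about the coverage of credible sets.

## Appendix A. Sobolev and sampling inequalities

Put $a=\alpha+q/2$. Fix an integer $M$ such that $M-d/2$ exceeds $\alpha$, $\beta$ and every admissible $\lambda$. Let $U=[0,1]^m$ with $m\in\{p,d\}$. Unless stated otherwise, Sobolev orders $b$ range over a fixed compact subset of $(m/2,M]$, and constants are uniform in $b$ and $\psi$.

We give $H^b(U)$ the quotient norm from $H^b(\mathbb R^m)$. Comparing spectral densities shows that the RKHS of $k_\psi$ on $U$ is $H^{\lambda+m/2}(U)$, with uniformly equivalent norms. The RKHS of $c_\psi$ is its subspace of functions vanishing on $X$.

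Stein's extension operator $E$ is bounded on $L_2$ and $H^M$, and hence, by interpolation, uniformly on the spaces between them. Apply the Hölder and Cauchy–Schwarz inequalities to the Fourier transform of $Eg$. For $0<u\le1$ and $b\le b'\le M$, this gives the standard bounds
$$
\|g\|_{H^b}\lesssim\|g\|_2^{1-b/b'}\|g\|_{H^{b'}}^{b/b'},\qquad \|g\|_\infty\lesssim u^{-m/2}\big(\|g\|_2+u^b\|g\|_{H^b}\big),\tag{4}
$$
and, when $m=d$, uniformly in $\theta$,
$$
\|g(\cdot,\theta)\|_{H^{b-q/2}}\lesssim\|g\|_{H^b},\qquad \|g(\cdot,\theta)\|_2\lesssim u^{-q/2}\big(\|g\|_2+u^b\|g\|_{H^b}\big).\tag{5}
$$
Let $\chi$ be a fixed smooth function with compact support. If the summands below have disjoint supports, then
$$
\Big\|\sum_j\xi_j\,\chi\big((\cdot-x_j)/u\big)\Big\|_{H^b}\lesssim u^{m/2-b}|\xi|\qquad(0\le b\le M).\tag{6}
$$
This is a direct computation for $b=0$ and $b=M$, and interpolation gives the rest.

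**Lemma 5.** *Let $Y\subset U$ be balanced at scale $u$, with empirical $L_2$ norm $\|\cdot\|_Y$. For continuous $g$, define the seminorm*
$$
[g]=\inf_{G\in H^M}\big\{\|g-G\|_2+\|g-G\|_Y+u^M\|G\|_{H^M}\big\}.
$$

*(a) $\|g\|_Y\lesssim\|g\|_2+u^b\|g\|_{H^b}$.*

*(b) For $1\le L\le1/u$ there is $g_L$ such that, for $b\le b'\le M$,*
$$
\|g-g_L\|_2+\|g-g_L\|_Y\lesssim L^{-b}\|g\|_{H^b},\qquad\|g_L\|_{H^{b'}}\lesssim L^{b'-b}\|g\|_{H^b}.
$$
*In particular, $[g]\lesssim u^b\|g\|_{H^b}$. The same holds with $\|g\|_{C^b}$ on the right for fixed $0<b<b'\le M$.*

*(c) $\|g\|_2\lesssim\|g\|_Y+[g]$.*

*Proof.* Let $v$ be as in the definition of balance.

(a) For a $1$-separated set $Z\subset\mathbb R^m$, we have $\sum_{x\in Z}G(x)^2\lesssim\|G\|_{H^b(\mathbb R^m)}^2$. Indeed, it suffices to take the smallest $b$. Its reproducing kernel decays exponentially, so the Gram matrix on $Z$ has bounded row sums.

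Choose a maximizer of $|g|$ in each closed cell. These points split by parity of the cell index into $2^m$ sets, each $1/v$-separated. Taking $G=Eg(\cdot/v)$ gives
$$
\|g\|_Y^2\lesssim v^{-m}\sum_{\rm cells}\max g^2\lesssim\|g\|_2^2+v^{-2b}\|g\|_{H^b}^2 .
$$

(b) Restrict the Fourier transform of $Eg$ to $|\omega|\le L$, and apply (a) to the remainder. In the Hölder case, take a compactly supported $C^b$ extension. Its $j$th Littlewood–Paley block is $O(2^{-jb}\|g\|_{C^b})$ in both $L_\infty$ and $L_2$. Let $g_L$ be the sum of the blocks with $2^j\le L$.

(c) We use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). If a finite set $Z\subset U$ has fill distance $h_Z$ below a constant depending on $m$ and $M$, then
$$
\|G\|_2^2\lesssim h_Z^{2M}\|G\|_{H^M}^2+h_Z^m\sum_{x\in Z}G(x)^2\qquad(G\in H^M(U)).
$$
For larger $h_Z$ the inequality is trivial. Form $Z$ by taking from each cell a point of $Y$ at which $|G|$ is least. Then $h_Z\le\sqrt m/v$, and so $\|G\|_2\lesssim u^M\|G\|_{H^M}+\|G\|_Y$. The triangle inequality gives (c). ∎

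## Appendix B. Proof of Theorem 1

Put $J=nr^2$ and $L=J^{1/p}$. Uniformly in $s$ and $\rho$, we have $\log n\le J\lesssim n^{1-c}$ for some $c>0$. Thus $1\le L\le1/w$ for large $n$, and $J=o(j_n)$. By (1) and $\alpha>p/2$,
$$
\rho L^{-\beta}\le r,\qquad w^\alpha\lesssim n^{-1/2},\qquad h^\alpha>r\ \Longrightarrow\ L^{-\alpha}\le r.\tag{7}
$$
By Lemma 1, we may restrict $\sigma$ to a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Let $\mathcal H_\gamma$ be the RKHS of $k_\zeta$. Put $N_\gamma=\operatorname{tr}(S_\gamma^2)$ and
$$
B_\gamma=\mu_\gamma^\top(I-S_\gamma)\mu_\gamma=\min_{g\in\mathcal H_\gamma}\big\{n\|\zeta_0-m_\zeta-g\|_n^2+\sigma^2\|g\|_{\mathcal H_\gamma}^2\big\}.\tag{8}
$$
The second equality is the usual ridge regression identity. Since $-\log(1-x)\ge x+x^2/2$ on $[0,1)$,
$$
D_\gamma\ge\operatorname{tr}S_\gamma+N_\gamma/2.\tag{9}
$$

**Step 1) Moderate variances.** Call $\gamma$ *moderate* if $\eta_\delta\lesssim r^2L^{2\lambda_\delta}$ and at least one of the following holds:
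$$
\text{(M1)}\quad\eta_f\lesssim r^2L^{2\lambda_f};\qquad\qquad\text{(M2)}\quad\eta_f\lesssim h^{2\alpha-2\lambda_f}\ \text{ and }\ h^\alpha\le r.
$$
The bound $\eta_f\lesssim h^{2\alpha-2\lambda_f}$ alone implies (M1) or (M2). Indeed, if $h^\alpha>r$, then (7) gives $1/h<L$. As $\lambda_f\ge\alpha$, it follows that $h^{2\alpha-2\lambda_f}\le L^{2\lambda_f-2\alpha}\le r^2L^{2\lambda_f}$.

Every moderate $\gamma$ satisfies
$$
D_\gamma\lesssim J.\tag{10}
$$
The map $K\mapsto\log\det(I+K)$ is monotone and subadditive on positive semidefinite matrices, so we may treat the two terms of (2) separately. For the discrepancy, $n\eta_\delta\lesssim L^{2\lambda_\delta+p}$, and Lemma 3 gives a contribution $\lesssim L^p=J$. Under (M1) the same argument applies to the emulator, because $c_\psi\preceq k_\psi$. Under (M2) we bound its contribution by the trace, which is $\lesssim n\eta_fh^{2\lambda_f}\lesssim nh^{2\alpha}\le J$ by Lemma 2.

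**Step 2) A comparison point.** Let $\gamma^*$ have the components $\theta_0$, $(\eta_f^*,\psi_f^*)$, $\psi_\delta^*$, $\eta_\delta^*=r^2L^{2\lambda_\delta^*}$ and $\hat\sigma_n$. It is moderate by Lemma 2(ii) and Step 1. Since $\Delta_{\gamma^*}=0$,
$$
\mathcal L_y(\hat\gamma)+\Delta_{\hat\gamma}\le\mathcal L_y(\gamma^*)+1.\tag{11}
$$
At $\gamma^*$ we have $\zeta_0-m_\zeta=g_0+\delta_0$, where $g_0=(f-f_{\psi_f^*})(\cdot,\theta_0)$. By (5) and Lemmas 2 and 5(a), $\|g_0\|_{H^\alpha}\lesssim1$ and $\|g_0\|_n\lesssim h^\alpha+w^\alpha$.

Using Lemma 5(b), take $g=(\delta_0)_L$ if $h^\alpha\le r$, and $g=(\delta_0)_L+(g_0)_L$ otherwise. In both cases (7) and (A2) give
$$
\|g_0+\delta_0-g\|_n\lesssim r,\qquad\|g\|_{H^{\lambda_\delta^*+p/2}}\lesssim rL^{\lambda_\delta^*+p/2}.
$$
Since $k_\zeta\succeq\eta_\delta^*k_{\psi_\delta^*}$, we get $\|g\|^2_{\mathcal H_{\gamma^*}}\lesssim r^2L^{2\lambda_\delta^*+p}/\eta_\delta^*=J$. By (8) and (10),
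$$
B_{\gamma^*}+D_{\gamma^*}\lesssim J.\tag{12}
$$

**Step 3) Bounding the variances.** Let $1\le j\le j_n$ and $\kappa\ge1$. Suppose that $\operatorname{eig}_j(K_\gamma)\le e^\kappa$ and $\Delta_\gamma\le\kappa j$. We claim that
$$
\eta_\delta\lesssim e^\kappa\frac{j^{1+2\lambda_\delta/p}}n,\qquad
\eta_f\lesssim e^\kappa\begin{cases}j^{1+2\lambda_f/p}/n,&s\le j,\\ h^{2\alpha-2\lambda_f},&s>j.\end{cases}\tag{13}
$$
The first bound follows from $K_\gamma\succeq\sigma^{-2}\eta_\delta k_{\psi_\delta}(T,T)$ and Lemma 3. The second is trivial if $z=0$, so assume $z\ne0$.

The matrix of $c_{\psi_f}$ on $T\times\{\theta\}$ differs from the corresponding Matérn matrix $\Gamma$ by a matrix of rank at most $s$. If $s\le j$, Weyl's inequality shows that its $j$th eigenvalue is at least $\operatorname{eig}_{2j}(\Gamma)$, and Lemma 3 applies again. If $s>j$, then
$$
\kappa s\ge\Delta_\gamma\ge\mathcal L_z(\eta_f,\psi_f)-\mathcal L_z(\eta(\psi_f),\psi_f)\ge s\Big(\log\frac{\eta_f}{\eta(\psi_f)}-1\Big),
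$$
and Lemma 2(ii) completes the proof of (13).

**Step 4) Uniform control of the noise.** Suppose that the event of Lemma 1 holds and that $|\epsilon|^2\le2n$. Since $y-m_\zeta(T)=\mu_\gamma+\sigma_0\epsilon$, (12) gives $\mathcal L_y(\gamma^*)\lesssim n$. Hence $D_{\hat\gamma}+\Delta_{\hat\gamma}\lesssim n$ by (11).

As $D_\gamma\ge j\log(1+\operatorname{eig}_j(K_\gamma))$, Step 3 applies to $\hat\gamma$ with $j=j_n$ and $\kappa=C\log n$. Also $h^{2\alpha-2\lambda_f}\ge1$. So for a constant $C_1$, both $\hat\gamma$ and $\gamma^*$ belong to the deterministic set
$$
\mathcal G_n=\big\{\gamma:\ \sigma\in[\sigma_-,\sigma_+],\ \eta_\delta\le n^{C_1},\ \eta_f\le n^{C_1}h^{2\alpha-2\lambda_f}\big\}.
$$

We check that the families $\{S_\gamma\}$ and $\{(I-S_\gamma)\mu_\gamma\}$, for $\gamma\in\mathcal G_n$, satisfy the covering condition of Lemma 4 uniformly in $s$. The resolvent identity gives $\|S_\gamma-S_{\gamma'}\|_{\rm op}\le\|K_\gamma-K_{\gamma'}\|_{\rm op}$, and Lemma 2 gives $|\mu_\gamma|\lesssim\sqrt n$. It therefore suffices to cover the pairs $(K_\gamma,\mu_\gamma)$ by polynomially many sets of diameter $O(n^{-3})$.

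Differentiating the spectral representation shows that $k_\psi(x,x')$ is Lipschitz in $\psi$, uniformly in $x,x'$. For $\psi\in\Psi_f$ it is also Lipschitz in $x,x'$, because $\lambda_f\ge\alpha>1/2$. Choose a constant $C_2$ such that $s>n^{C_2}$ implies $n^{1+C_1}h^{2\alpha}+h^{\alpha-p/2}\le n^{-4}$.

- Suppose $s\le n^{C_2}$. Then $s$, $|z|$, $\eta_f$, $\eta_\delta$ and $\|\Sigma_{\psi_f}^{-1}\|_{\rm op}$ are polynomially bounded in $n$. So $(K_\gamma,\mu_\gamma)$ is Lipschitz on $\mathcal G_n$ with a polynomial constant. The set $\mathcal G_n$ has fixed dimension and polynomial diameter, which gives the cover.
- Suppose $s>n^{C_2}$. By Lemma 2, $(K_\gamma,\mu_\gamma)$ is within $O(n^{-3})$ of $\big(\sigma^{-2}\eta_\delta k_{\psi_\delta}(T,T),\ \zeta_0(T)-f(T,\theta)\big)$. By Sobolev embedding, this pair is Hölder continuous in $(\theta,\eta_\delta,\psi_\delta,\sigma)$ with a polynomial constant, which again gives the cover.

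From now on we work on the intersection of the events of Lemmas 1 and 4. It has probability at least $1-n^{-2}$.

**Step 5) The estimate is moderate.** Dropping the subscript $\gamma$, expand
$$
F(\gamma):=\sigma^2\mathcal L_y(\gamma)-\sigma_0^2|\epsilon|^2=B+2\sigma_0\epsilon^\top(I-S)\mu+\sigma^2D-\sigma_0^2\epsilon^\top S\epsilon .
$$
Let $\gamma\in\mathcal G_n$ have $\sigma=\hat\sigma_n$. Since $|(I-S)\mu|^2\le B$, Lemma 4 bounds the absolute value of the second term by $B/2+C\log n$. In particular, $F(\gamma^*)\le CJ$ by (12).

Lemma 1 gives $\sigma^2-\sigma_0^2\ge-C\sqrt{\log n/n}$, and the Cauchy–Schwarz inequality gives $\operatorname{tr}S\le\sqrt{nN}$. With (9) and Lemma 4, these yield
$$
\begin{aligned}
\sigma^2D-\sigma_0^2\epsilon^\top S\epsilon&\ge(\sigma^2-\sigma_0^2)\operatorname{tr}S+\tfrac12\sigma^2N-C\big(\sqrt{N\log n}+\log n\big)\\
&\ge\tfrac14\sigma^2N-C'\log n .
\end{aligned}
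$$
Thus $F(\hat\gamma)\ge B_{\hat\gamma}/2+\hat\sigma_n^2N_{\hat\gamma}/4-C\log n$. By (11), there is a constant $C_3\ge1$ with
$$
B_{\hat\gamma}+N_{\hat\gamma}+\Delta_{\hat\gamma}\le C_3J.
$$
Take $j=\lfloor4C_3J\rfloor+1$, which is at most $j_n$ for large $n$. Each eigenvalue of $K_{\hat\gamma}$ that is at least $1$ contributes at least $1/4$ to $N_{\hat\gamma}$. Hence $\operatorname{eig}_j(K_{\hat\gamma})<1$, and Step 3 applies with $\kappa=1$.

Since $J^{1+2\lambda/p}/n=r^2L^{2\lambda}$, (13) and Step 1 show that $\hat\gamma$ is moderate. By (9), (10) and Lemma 4,
$$
B_{\hat\gamma}+\operatorname{tr}S_{\hat\gamma}+\epsilon^\top S_{\hat\gamma}\epsilon\lesssim J.\tag{14}
$$

**Step 6) The posterior mean.** All quantities are now evaluated at $\hat\gamma$. We have $(\hat\zeta-\zeta_0)(T)=\sigma_0S\epsilon-(I-S)\mu$, so (14) gives $\|\hat\zeta-\zeta_0\|_n\lesssim r$. By (3) and (14),
$$
\|\hat\zeta-m_\zeta\|_{\mathcal H}^2=\sigma^{-2}(\mu+\sigma_0\epsilon)^\top S(I-S)(\mu+\sigma_0\epsilon)\lesssim J.\tag{15}
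$$
Let $[\cdot]$ be the seminorm of Lemma 5 for the design $T$ and the scale $w$. We claim that
$$
[g]\lesssim n^{-1/2}\|g\|_{\mathcal H}\qquad(g\in\mathcal H).\tag{16}
$$
By (2), a function in the unit ball of $\mathcal H$ has the form $\eta_f^{1/2}g_1(\cdot,\theta)+\eta_\delta^{1/2}g_2$, with $g_1$ and $g_2$ in the RKHS unit balls of $c_{\psi_f}$ and $k_{\psi_\delta}$. By Lemma 5(b),
$$
\eta_\delta^{1/2}[g_2]\lesssim rL^{\lambda_\delta}w^{\lambda_\delta+p/2}\le rL^{-p/2}=n^{-1/2}.
$$
By (5) and Lemma 5(b), $[g_1(\cdot,\theta)]\lesssim w^{\lambda_f+p/2}$. There are three cases for the emulator term.

- Under (M1), the computation for $g_2$ applies unchanged.
- Under (M2) with $h\ge w$, the term is $\lesssim h^\alpha w^{p/2}\le rL^{-p/2}=n^{-1/2}$.
- Under (M2) with $h<w$, use instead $[g_1(\cdot,\theta)]\le2\|g_1\|_\infty\lesssim h^{\lambda_f}$, from Lemma 2(ii). The term is then $\lesssim h^\alpha\le w^\alpha\lesssim n^{-1/2}$.

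This proves (16). Now write
$$
\hat\zeta-\zeta_0=(\hat\zeta-m_\zeta)+f_{\psi_f}(\cdot,\theta)-f(\cdot,\theta_0)-\delta_0 .
$$
By (15), (16), Lemmas 2(i) and 5(b), and (7), we get $[\hat\zeta-\zeta_0]\lesssim r+w^\alpha+\rho w^\beta\lesssim r$. Lemma 5(c) then gives $\|\hat\zeta-\zeta_0\|_2\lesssim r$.

**Step 7) The posterior spread.** Hold the data fixed, and let $V=\zeta-\hat\zeta$ be the centered posterior process. By (14), $\mathbb E\|V\|_n^2=\sigma^2\operatorname{tr}S/n\lesssim r^2$.

Let $Z$ be a Matérn process on $\Omega$ with unit variance and smoothness $\lambda$. Split its spectral measure at $|\omega|=1/w$. The high-frequency part has pointwise variance $\lesssim w^{2\lambda}$. The low-frequency part has expected squared $H^M(\Omega)$ norm $\lesssim w^{2\lambda-2M}$. Taking the latter part as $G$ in the definition of $[\cdot]$ gives $\mathbb E[Z]^2\lesssim w^{2\lambda}$.

Gaussian conditioning splits a centered process into its centered conditional version and an independent centered process. By Jensen's inequality, passing to the conditional version cannot increase $\mathbb E[\cdot]^2$. Let $W$ be the centered process with covariance $c_{\psi_f}$ on the slice at $\theta$. Then $\mathbb E[W]^2\lesssim w^{2\lambda_f}$. Taking $G=0$ and using Lemma 2(ii) also gives $\mathbb E[W]^2\lesssim h^{2\lambda_f}$. A second use of the conditioning principle, together with moderateness, yields
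$$
\mathbb E[V]^2\lesssim\eta_f\min(w,h)^{2\lambda_f}+\eta_\delta w^{2\lambda_\delta}\lesssim r^2 .
$$
Put $\|g\|_*=\|g\|_n+\|g\|_2$. By Lemma 5(c), $\mathbb E\|V\|_*\lesssim r$.

The RKHS of $V$ is $\mathcal H$ with squared norm $\|g\|_{\mathcal H}^2+n\sigma^{-2}\|g\|_n^2$. On its unit ball, $\|g\|_*\lesssim n^{-1/2}$ by (16) and Lemma 5(c). The Gaussian concentration inequality therefore gives, for $x>0$,
$$
\Pi\big(\|V\|_*>\mathbb E\|V\|_*+x\ \big|\ y,z,\hat\gamma\big)\le e^{-cnx^2}.
$$
Take $x=r/\sqrt c$ and combine this with Step 6. ∎

## Appendix C. Proofs of Lemmas 1–4

**Proof of Lemma 1.** The first-difference matrix has operator norm at most $2$. So $\hat\sigma_n$ is a Lipschitz function of $\epsilon$ with constant $\sigma_0\sqrt{2/(n-1)}$. Also
$$\sigma_0^2\le\mathbb E\hat\sigma_n^2\le\sigma_0^2+2\|\zeta_0\|_\infty^2.$$
By the Gaussian Poincaré inequality, $\mathbb E\hat\sigma_n$ is within $O(n^{-1/2})$ of $(\mathbb E\hat\sigma_n^2)^{1/2}$. Gaussian concentration gives $|\hat\sigma_n-\mathbb E\hat\sigma_n|\le C\sqrt{\log n/n}$ with probability at least $1-n^{-3}$. ∎

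**Proof of Lemma 2.** Put $A=\lambda+d/2$, so that $A\ge a$. Apply Lemma 5(b) to $f$ with the design $X$ and $L=1/h$. The vector $\xi=(f-f_L)(X)$ satisfies $|\xi|\lesssim h^{a-d/2}$. Choose $\chi$ with $\chi(0)=1$ and support in the ball of radius $c_0/3$. Then
$$G=f_L+\sum_j\xi_j\,\chi\big((\cdot-x_j)/h\big)$$
equals $z$ on $X$. By (6),
$$
\|f-G\|_2\lesssim h^a,\qquad\|G\|_{H^a}\lesssim1,\qquad\|G\|_{H^A}\lesssim h^{a-A}.
$$
The function $f_\psi$ is the interpolant of least RKHS norm, and its squared norm is $s\,\eta(\psi)$. Hence $\|f_\psi\|_{H^A}\lesssim h^{a-A}$, and
$$\eta(\psi)\lesssim h^{2a-2A+d}=h^{2a-2\lambda}\le h^{2\alpha-2\lambda}.$$

By Lemma 5(b,c), every $g$ vanishing on $X$ satisfies
$$
\|g\|_2\lesssim h^A\|g\|_{H^A}.\tag{17}
$$
For $g=f_\psi-G$ this gives $\|g\|_2\lesssim h^a$, and then $\|g\|_{H^a}\lesssim1$ by (4). Thus $\|f-f_\psi\|_2\lesssim h^a$ and $\|f_\psi\|_{H^a}\lesssim1$. Part (i) follows from (4) and (5) with $u=h$.

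Next, $c_\psi(x,x)$ is the supremum of $g(x)^2$ over the functions in the RKHS unit ball that vanish on $X$. By (17) and (4), it is $\lesssim h^{2A-d}=h^{2\lambda}$. This bound uses only balance and holds in any dimension.

Finally, for any $\xi\in\mathbb R^s$, the number $\xi^\top\Sigma_\psi^{-1}\xi$ is the least squared RKHS norm of a function equal to $\xi$ on $X$. By (6), it is $\lesssim h^{-2\lambda}|\xi|^2$. ∎

**Proof of Lemma 3.** For the lower bound, let $v=\lceil j^{1/p}\rceil$. Place a rescaled copy of a fixed bump inside each of the $v^p$ cells of $\Omega$. By (6), every $g$ in their span satisfies $\|g\|_{H^b}\lesssim v^b\|g\|_2$. Lemma 5(c) gives
$$\|g\|_2\le C\|g\|_n+C(wv)^M\|g\|_2 .$$
If $j\le2j_n$ and $c$ is small, the last term can be absorbed, so $\|g\|_2\lesssim\|g\|_n$. The nonzero eigenvalues of $\Gamma$ are those of the quadratic form $n\|g\|_n^2$ on the RKHS. The min–max principle now gives $\operatorname{eig}_j(\Gamma)\gtrsim nv^{-2\lambda-p}$, as required.

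For the upper bound, condition the kernel on a regular grid of $\lfloor j^{1/p}\rfloor^p$ points. By the variance bound in the preceding proof, $\Gamma$ is the sum of a matrix of rank at most $j$ and a positive semidefinite matrix of trace $\lesssim nj^{-2\lambda/p}$. By Weyl's inequality,
$$j\operatorname{eig}_{2j}(\Gamma)\le\sum_{i>j}\operatorname{eig}_i(\Gamma)\lesssim nj^{-2\lambda/p}.$$
Together with $\operatorname{eig}_1(\Gamma)\le n$, this gives $\operatorname{eig}_j(\Gamma)\lesssim nj^{-1-2\lambda/p}$ for all $j$. Therefore
$$
\log\det(I+\eta\Gamma)\le\int_0^\infty\log\big(1+Cn\eta x^{-1-2\lambda/p}\big)\,dx\lesssim(n\eta)^{p/(2\lambda+p)}.\qquad∎
$$

**Proof of Lemma 4.** For fixed $0\preceq S\preceq I$ and $x>0$, Laurent and Massart (2000, Lemma 1) give
$$
P\Big(\epsilon^\top S\epsilon>\operatorname{tr}S+2\sqrt{x\operatorname{tr}(S^2)}+2x\Big)\le e^{-x}.
$$
Also $P(|\epsilon^\top\xi|>\sqrt{2x}\,|\xi|)\le2e^{-x}$. Apply these bounds with $x=(C_0+4)\log n$ to one element of each covering set, and to $S=I$. The latter gives $|\epsilon|^2\le2n$ for large $n$. On that event, moving within a covering set changes each of $\epsilon^\top S\epsilon$, $\operatorname{tr}S$, $\sqrt{\operatorname{tr}(S^2)}$, $\epsilon^\top\xi$ and $|\xi|$ by at most $1$. ∎

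## Appendix D. Proof of Theorem 2

Let $\chi_m:\mathbb R^m\to[0,1]$ be smooth, supported in $(0,1)^m$, and equal to $1$ on $[1/4,3/4]^m$. Partition $\Omega$ into $v^p$ cells, where $v$ is large and $vw$ is small. By (A3), the central subcube of each cell has $Q$-measure $\gtrsim v^{-p}$.

Let $\mathcal I$ be a set of at least $v^p/2$ cells. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\mathcal E\subset\{0,1\}^{\mathcal I}$ with $|\mathcal E|\ge2^{|\mathcal I|/8}$ and pairwise Hamming distances at least $|\mathcal I|/8$. For $e\in\mathcal E$, put
$$
g_e(t)=\tau\sum_{j\in\mathcal I}e_j\,\chi_p(vt-j).
$$
These functions are $\gtrsim\tau$ apart in $L_1(Q)$, and $\|g_e\|_\beta\lesssim\tau v^\beta$ for either norm in (A1). The Kullback–Leibler divergences between the corresponding laws of $y$ are at most $n\tau^2/(2\sigma_0^2)$.

Suppose that $n\tau^2\le c_1^2v^p$ for a small constant $c_1$. Suppose also that each $g_e$ is the physical process of a triple in (A1), and that all these triples produce the same runs. By Fano's inequality, any estimator then has $L_1(Q)$ error $\gtrsim\tau$, for some $e$, with probability at least
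$$
1-\frac{n\tau^2/(2\sigma_0^2)+\log2}{\log|\mathcal E|}\ge\frac12 .
$$
It remains to construct such triples with $\tau$ of the order of the largest term of (1). In each case below, $v\to\infty$ and $vw\to0$ uniformly in $s$ and $\rho$.

**Case 1) The first term is largest.** Take
$$v=\big\lceil\max\{(2s)^{1/d},\,n^{1/(2\alpha+p)}\}\big\rceil,\qquad\tau=c_1v^{-\alpha}.$$
Then $n\tau^2\le c_1^2v^p$. The first term is at least $n^{-1/2}$, so $v\lesssim n^{1/(2\alpha)}=o(1/w)$.

Run the design on $f=0$, and partition $\Theta$ into $v^q$ cells. Some cell $j_0$ contains the $\theta$-coordinates of at most $sv^{-q}\le v^p/2$ runs in its interior. Let $\mathcal I$ consist of the cells $j$ for which the open product cell $(j,j_0)$ contains no run. Put
$$f_e(t,\theta)=g_e(t)\,\chi_q(v\theta-j_0),$$
take $\delta_0=0$, and let $\theta_0$ be the center of cell $j_0$. By (6), $\|f_e\|_{H^a}\lesssim\tau v^{a-d/2+p/2}=c_1$, so (A1) holds for small $c_1$. Each $f_e$ vanishes at the runs. By induction on the run index, a sequential design also selects the same points for every $f_e$.

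**Case 2) The second term is largest.** Take $f=0$ and $\delta_0=g_e$, with all cells in $\mathcal I$ and
$$
v=\big\lceil(n\rho^2)^{1/(2\beta+p)}\big\rceil,\qquad\tau=c_1\rho^{p/(2\beta+p)}n^{-\beta/(2\beta+p)}.
$$
The second term is at least the third, so $(n\rho^2)^{p/(2\beta+p)}\ge\log n$ and $v\to\infty$. Also $v\lesssim n^{1/(2\beta+p)}=o(1/w)$. Finally, $n\tau^2\le c_1^2v^p$ and $\|g_e\|_\beta\lesssim c_1\rho$, so (A1) holds for small $c_1$.

**Case 3) The third term is largest.** Put all cells in $\mathcal I$, and take
$$
v=\Big\lfloor\Big(\frac q{4a}\log n\Big)^{1/p}\Big\rfloor,\qquad\tau=c_1\sqrt{v^p/n},\qquad v'=\big\lceil n^{1/(4a)}\big\rceil .
$$
Since $|\mathcal E|\le2^{v^p}\le(v')^q$, we can assign to each $e$ its own cell $j(e)$ in the partition of $\Theta$ into $(v')^q$ cells. Define a single computer model by
$$
f(t,\theta)=\sum_{e\in\mathcal E}g_e(t)\,\chi_q\big(v'\theta-j(e)\big).
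$$
Its derivatives of order $i\le M$ are $O(\tau(v+v')^i)$. By (4), $\|f\|_{H^a}\lesssim\tau n^{1/4}\to0$. Take $\delta_0=0$, and let $\theta_0$ be the center of cell $j(e)$. Then $\zeta_0=g_e$, and the runs do not depend on $e$. ∎

## Appendix E. Proof of Theorem 3

Let $\gamma$ range over $\Upsilon\times[\sigma_-,\sigma_+]$. By Hölder continuity, the family $\{S_\gamma\}$ satisfies the covering condition of Lemma 4. By that lemma and Borel–Cantelli, almost surely, for all large $n$ and all $\gamma$,
$$
n\int\|\zeta-\zeta_0\|_n^2\,d\Pi=|\sigma_0S_\gamma\epsilon-(I-S_\gamma)\mu_\gamma|^2+\sigma^2\operatorname{tr}S_\gamma\le C\big(B_\gamma+\operatorname{tr}S_\gamma+\log n\big).
$$
Here $B_\gamma$ is given by (8), which holds for any kernel. We show that $B_\gamma$ and $\operatorname{tr}S_\gamma$ are $o(n)$ uniformly in $\gamma$. Fix $\nu>0$.

**Step 1) Bias.** For each $(\theta,\phi)$, condition (S) gives a finite combination $g=\sum_i\xi_ik_\zeta(\cdot,u_i)$ with $\|\zeta_0-m_\zeta-g\|_\infty<\nu$. With the $\xi_i$ and $u_i$ held fixed, this error and the RKHS norm of $g$ are continuous in $(\theta,\phi)$. A finite cover of $\Upsilon$, together with (8), gives $\sup_\gamma B_\gamma\le n\nu^2+C_\nu$.

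**Step 2) Spread.** Let $W$ be a centered process with covariance $k_\zeta$. By uniform continuity, there is a finite partition of $\Omega$ such that $\mathbb E(W(t)-W(t'))^2\le\nu$ within each cell, for all $(\theta,\phi)$. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on cells. Since $S_\gamma\preceq I$ and $S_\gamma\preceq K_\gamma$,
$$
\operatorname{tr}S_\gamma\le\operatorname{rank}H+\sigma^{-2}\,\mathbb E|(I-H)W(T)|^2\le C_\nu+n\nu/\sigma_-^2 .
$$
Letting $n\to\infty$ and then $\nu\to0$ proves the convergence.

**Step 3) The support condition.** Let $k_\delta$ be the discrepancy kernel, with positive spectral density $F_\delta$. The difference $k_\zeta-k_\delta$ is a conditional covariance, so it is positive semidefinite. Hence the RKHS of $k_\zeta$ contains that of $k_\delta$.

The latter is dense in $C(\Omega)$ by a standard argument (Micchelli et al., 2006). If a finite signed measure $\pi$ on $\Omega$ annihilates it, then
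$$0=\iint k_\delta\,d\pi\,d\pi=\int|\hat\pi(\omega)|^2F_\delta(\omega)\,d\omega,$$
so $\pi=0$. The Hahn–Banach theorem now gives density, and (S) follows. ∎
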